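# Minimal Effort Problems and a Newton-type Method with a Uniform Superlinear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimum effort problems for linear time-invariant systems $\dot x=Ax+Bv$ with an affine terminal constraint and cost exponent $q>1$. A Newton-type method is constructed whose relative $L^2$ error in the control after $k$ iterations is at most $K\,2^{-2^{k/K}}$. The constant $K$ depends only on the dimensions, on $q$, and on a bound for $T|A|$, where $T$ is the horizon. In particular it is independent of the initial state and of the regularization parameter, which may be zero. Feasibility is assumed, but no controllability condition, no condition on the switching points and no good initial guess are needed. Each iteration solves one linear least squares problem, and accuracy $\delta$ costs $O((\log\log\delta^{-1})^2)$ solutions of the state and adjoint equations. The analysis assumes exact arithmetic, and $K$ is not explicit.

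## 1 Introduction

This paper concerns the numerical solution of

$$
(P_\varepsilon)\qquad
\begin{cases}
\min & \frac1q\sum_{j=1}^m\gamma_j^q+\frac\varepsilon2\sum_{j=1}^m\gamma_j\int_0^Tu_j^2\,dt\\
\text{subject to} & \dot x=Ax+Bv,\quad v_j=\gamma_ju_j,\\
& x(0)=x_0,\quad Gx(T)+d=0,\quad |u_j(t)|\le1,\quad\gamma_j\ge0,
\end{cases}
$$

where $x(t)\in\mathbb R^n$, $q>1$ and $\varepsilon\ge0$. For $\varepsilon=0$ this is the minimum effort problem, in which $\sum_j|v_j|_{L^\infty}^q$ is minimized among the controls that reach the target.

The regularization is due to Ito and Kunisch [IK]. Their main result, Theorem 5.2, is that a semi-smooth Newton method converges locally superlinearly. It requires $q=2$, an invertible $G$, $0<\varepsilon<2/T$, and controllability of the system on the sets where the optimal control is unsaturated. The rate and the region of convergence depend on $\varepsilon$ and on the data.

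Our main result, Theorem 5.2 below, removes these restrictions and makes the rate global and uniform. Starting from an explicit point, our method reaches relative accuracy $\delta$ in $O(\log\log\delta^{-1})$ iterations. The implied constant depends only on $n,m,q$ and a bound for $T|A|$. One constant thus serves all $\varepsilon\ge0$ and all feasible $B,G,x_0,d$. This includes problems with multiple zeros of the switching functions, vanishing amplitudes or non-unique multipliers, and problems arbitrarily close to those.

The iteration differs from that of [IK], and Section 6 shows why a change is needed. We prove that, away from a bounded number of scales, the epigraph of the dual function is almost invariant under a one-parameter group of triangular affine maps. The generator of this group solves a uniformly well-conditioned linear least squares problem up to a small error. Following its flow generalizes the Newton step. The result concerns convergence rates: the constants are not explicit, the work per iteration grows rapidly with the dimension, and we report no computations.

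Let us turn to related work. Duality for minimum effort problems is classical [N], and the semi-smooth approach was carried over to elliptic equations in [CIK]. For strongly convex control problems, local superlinear convergence is proved in [JLN], and global convergence with a transition to a superlinear rate in [W]. Newton methods for unregularized bang-bang problems are analyzed in [PSV, WW]. These results are local and impose regularity conditions on the zeros of the switching function. Singular Newton matrices are treated in [DFL] for polyhedral projections. Tameness gives semi-smoothness [BDL], and it leads to superlinear methods for functions with sharp growth [CD]. None of these results gives a superlinear rate that is uniform up to degenerate problems. The closest result in that respect is Renegar's doubly logarithmic bound for semialgebraic problems [R]. It is relevant to $(P_\varepsilon)$ for nilpotent $A$ and rational $q$, but does not cover general matrix exponentials.

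Several ingredients are borrowed. Fitting Euler's identity to sampled values and gradients was proposed for homogeneous functions by Jacobson and Oksman [JO]. Affine normalization of sublevel sets is familiar from the Monge–Ampère equation [C], and we compute it with the shallow cuts of Yudin and Nemirovskii, see [GLS]. The step size rule is that of Abbott [A], and the line search is a variant of the secant method for multiple roots [Ki].

Sections 2 and 3 reduce $(P_\varepsilon)$ to a convex problem in finite dimensions and give a uniform error bound. The approximate invariance is proved in Section 4. Section 5 contains the algorithm and the main theorem. In Section 6 we determine the order of the semi-smooth Newton method and show that it is not uniform in $\varepsilon$. Two proofs are deferred to the Appendix.

## 2 Problem statement and basics

We fix $n,m$, $q>1$ and $M>0$, and put $q'=q/(q-1)$. Throughout we assume

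$$
(P_\varepsilon)\text{ is feasible},\qquad T|A|\le M. \tag{2.1}
$$

Unless stated otherwise, constants depend only on $n,m,q,M$, and $\asymp$ denotes two-sided bounds with such constants.

Let $b_j$ be the columns of $B$, and set
$$\varphi_j(t)=-Ge^{A(T-t)}b_j,\qquad c=Ge^{AT}x_0+d.$$
The terminal constraint becomes $\sum_j\int_0^T\varphi_jv_j\,dt=c$. If $c=0$, the solution is $v=0$, so let $c\neq0$. By feasibility, redundant rows can be deleted. We may therefore assume that the vectors $\varphi_j(t)$ span $\mathbb R^r$, where $1\le r\le n$.

**Lemma 2.1.** *Let $\sigma(t)=a\cdot e^{A(T-t)}b$ not vanish identically. Then*
$$\operatorname{meas}\{t\in[0,T]:|\sigma(t)|\le\lambda|\sigma|_{L^\infty}\}\le CT\lambda^{1/n},\qquad0<\lambda\le1.$$

*Proof.* Rescale time so that $T=1$. By the Cayley–Hamilton theorem, $(\sigma,\dots,\sigma^{(n-1)})$ solves a linear system with bounded coefficients. Hence $[0,1]$ splits into a bounded number of intervals, on each of which $|\sigma^{(i)}|\ge|\sigma|_{L^\infty}/C$ for some $i<n$. If $i=0$, the interval contributes nothing for $\lambda<1/C$. If $i\ge1$, it contributes at most $C\lambda^{1/i}$ by the van der Corput sublevel estimate. □

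We call a set or function *definable* if it is definable in the real field expanded by the restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded [M]. We use the following facts, in which $\theta$ is a finite-dimensional parameter. See [DM, M] for (D1)–(D3) and [DS] for (D4).

**(D1)** Definability is preserved by first-order constructions, such as suprema and derivatives. A definable family of nonempty sets has a definable selection.

**(D2)** If $f(\eta,\theta)$ is definable, $\eta>0$, then a bounded number of division points, depending definably on $\theta$, splits $(0,\infty)$ into open intervals on which $f(\cdot,\theta)$ is $C^1$ and monotone.

**(D3)** If $\psi$ is definable and $\psi(x)\to0$ as $x\to\infty$, then $\psi(x)=O(x^{-\kappa})$ for some $\kappa>0$.

**(D4)** The domain of a definable $f(\eta,\theta)$ is covered by finitely many definable sets, on each of which
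$$f=a(\theta)\,|\eta-\eta_0(\theta)|^\lambda\, U(\eta,\theta),\qquad \tfrac12<U<\tfrac32,$$
with a fixed $\lambda\in\mathbb R$ and definable $a,\eta_0,U$.

## 3 Optimality system

Define
$$H(s)=\max_{|u|\le1}\big(su-\tfrac\varepsilon2u^2\big).$$
The maximum is attained at $\operatorname{sgn}_\varepsilon(s)$, which is the projection of $s/\varepsilon$ onto $[-1,1]$ if $\varepsilon>0$, and the sign of $s$ if $\varepsilon=0$. For $\mu\in\mathbb R^r$ put $\sigma_j=\mu\cdot\varphi_j$ and

$$
h_j(\mu)=\int_0^TH(\sigma_j)\,dt,\qquad F(\mu)=\frac1{q'}\sum_{j=1}^mh_j(\mu)^{q'}-c\cdot\mu. \tag{3.1}
$$

With $\mu$ we associate

$$
p(t)=e^{A^T(T-t)}G^T\mu,\quad\gamma_j=h_j(\mu)^{1/(q-1)},\quad u_j=\operatorname{sgn}_\varepsilon(\sigma_j),\quad v_j=\gamma_ju_j, \tag{3.2}
$$

and the state $x$ driven by $v$. Note that $\sigma_j=-(B^Tp)_j$.

**Proposition 3.1.** *The function $F$ is convex, coercive and $C^1$, with $\nabla F(\mu)=-(Gx(T)+d)$. Problem $(P_\varepsilon)$ has a unique optimal pair $(\gamma^*,v^*)$, which (3.2) produces from any minimizer of $F$. The optimal value is $-F^*$, where $F^*=\min F$, and $-F^*\asymp|\gamma^*|^q$.*

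*Proof.* Convexity is clear. Coercivity follows from $H(s)\ge|s|-\varepsilon/2$, the spanning property and $q'>1$. If $\varepsilon>0$ or $\sigma_j\not\equiv0$, then $\nabla h_j=\int\varphi_ju_j$ by dominated convergence, since a nonzero $\sigma_j$ has finitely many zeros. Otherwise $h_j(\mu)=0$, and $h_j^{q'}$ has gradient zero because $h_j$ is Lipschitz. This gives the gradient, and a differentiable convex function is $C^1$.

For every $\mu$, the cost of a feasible $(\bar\gamma,\bar u)$ equals
$$
\sum_j\Big(\frac{\bar\gamma_j^q}q-\bar\gamma_j\int_0^T\big(\sigma_j\bar u_j-\tfrac\varepsilon2\bar u_j^2\big)dt\Big)+c\cdot\mu
\ \ge\ \sum_j\Big(\frac{\bar\gamma_j^q}q-\bar\gamma_jh_j\Big)+c\cdot\mu\ \ge\ -F(\mu).
$$
Equality holds exactly when $\bar\gamma$ and $\bar v$ are given by (3.2). At a minimizer of $F$ this pair is feasible, which proves optimality and uniqueness. The last claim follows from $\frac\varepsilon2\int u_j^2\le h_j=\gamma_j^{q-1}$. □

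An *evaluation* will mean the computation of $F(\mu)$ and $\nabla F(\mu)$. It takes one adjoint solve and one state solve, as does the residual used in [IK].

**Remark 3.1.** Equations (4.5)–(4.6) of the preprint [IK] contain $s\operatorname{sgn}_\varepsilon(s)$ in place of $H(s)$. Differentiating the cost with respect to $\gamma_j$ produces the further term $\frac\varepsilon2\int u_j^2$, which accounts for the difference. We use $H$ throughout.

**Proposition 3.2.** *Let $\beta=\min\{1/q,1/(2n+2)\}$. If $F(\mu)-F^*\le\delta|\gamma^*|^q$ with $\delta\le\delta_0$, then*
$$|\gamma-\gamma^*|+T^{-1/2}|v-v^*|_{L^2}\le C(\delta_0)\,\delta^\beta|\gamma^*|.$$

*Proof.* Let $e_j=H(\sigma_j)-\sigma_ju_j^*+\frac\varepsilon2(u_j^*)^2$. Proposition 3.1 gives
$$
F(\mu)-F^*=\sum_j\Big[\frac{(\gamma_j^*)^q-\gamma_j^q}q-\gamma_j^{q-1}(\gamma_j^*-\gamma_j)\Big]+\sum_j\gamma_j^*\int_0^Te_j\,dt,
$$
and all terms are nonnegative. The first sum is homogeneous of degree $q$. It shows that $|\gamma|\le C|\gamma^*|$, and then that $|\gamma-\gamma^*|\le C\delta^{1/\max(q,2)}|\gamma^*|$.

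Put $a_j=\min(\gamma_j,\gamma_j^*)/|\gamma^*|\le1$. Since $|v_j-v_j^*|\le|\gamma_j-\gamma_j^*|+a_j|\gamma^*||u_j-u_j^*|$, only indices with $a_j>0$ remain. For these,
$$
e_j=(|\sigma_j|-\varepsilon)_+|u_j-u_j^*|+\tfrac\varepsilon2|u_j-u_j^*|^2\ge\tfrac12|\sigma_j||u_j-u_j^*|^2,
$$
and $T|\sigma_j|_{L^\infty}\ge h_j=\gamma_j^{q-1}$. Lemma 2.1 yields
$$\frac1T\int_0^T|u_j-u_j^*|^2dt\le C\lambda^{1/n}+\frac{2\delta}{\lambda a_j^q},\qquad0<\lambda\le1.$$
The left side is also at most $4$. Optimizing in $\lambda$ gives $T^{-1/2}|u_j-u_j^*|_{L^2}\le C(\delta/a_j^q)^\beta$. As $q\beta\le1$, the claim follows. □

**Lemma 3.1.** *The function $F$ is definable jointly in $\mu$ and $\theta=(A,B,G,T,c,\varepsilon)$, where $\theta$ ranges over all data admitted in Section 2 with a given $r$.*

*Proof.* Substitute $t=T\tau$. Then $\sigma_j$ and the primitives of $\sigma_j$ and $\sigma_j^2$ are polynomials in $(\mu,G,B)$, with coefficients analytic in $(TA,\tau)$. The latter variables lie in a compact set, so these functions are definable. By (D2), the sets $\{\sigma_j>\varepsilon\}$, $\{\sigma_j<-\varepsilon\}$ and $\{|\sigma_j|\le\varepsilon\}$ consist of boundedly many intervals with definable endpoints. On each of them, $H(\sigma_j)$ is integrated by the primitives. □

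## 4 Rescaling

A *frame* is an affine map of $\mathbb R^r\times\mathbb R$ of the form
$$g(y,z)=(\mu+Wy,\ \zeta+\eta z),$$
where $W$ is lower triangular with positive diagonal and $\eta>0$. We call $\mu$ its *base point* and $\eta$ its *scale*. Frames form a group, which we represent by $(r+2)\times(r+2)$ matrices.

Let $\mathcal X$ be the affine space of vector fields
$$X(y,z)=(\Lambda y+a,\ a_0-z\ln2),\qquad\Lambda\text{ lower triangular},\quad a\in\mathbb R^r,\quad a_0\in\mathbb R.$$
For $X\in\mathcal X$, the flow $\exp(\tau X)$ is a frame of scale $2^{-\tau}$.

Put $Q_g=g^{-1}(\operatorname{epi}F)$, and let $\mathbb B_R$ be the closed ball of radius $R$ about the origin. For $R\ge1$, we say that $g$ is *$R$-round* if
$$\mathbb B_{1/R}\subset Q_g,\qquad Q_g\cap\{z\le0\}\subset\mathbb B_R.$$
In this case

$$F^*\le F(\mu)\le\zeta\le F^*+R\eta. \tag{4.1}$$

Our task is therefore to find round frames of small scale. A first round frame comes from the Gramian. Let $W_0$ be the lower triangular Cholesky factor of $\big(\frac1T\sum_j\int_0^T\varphi_j\varphi_j^Tdt\big)^{-1}$. Put $\tilde H(s)=\min(s,s^2/\varepsilon)$, with $\tilde H(s)=s$ if $\varepsilon=0$. Define $\varrho>0$ and $\eta_0$ by
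$$(T\tilde H(\varrho))^{q'}=\varrho\,|W_0^Tc|=\eta_0.$$

**Proposition 4.1.** *The frame $g_{\rm in}(y,z)=(\varrho W_0y,\ \eta_0+\eta_0z)$ is $C$-round, and $\eta_0\asymp|F^*|$.*

*Proof.* We have $H(s)\asymp\tilde H(|s|)$, and $\tilde H(\lambda s)/\tilde H(s)$ lies between $\lambda$ and $\lambda^2$. By Lemma 2.1, $|\sigma_j|\asymp|\sigma_j|_{L^\infty}$ on at least half of $[0,T]$. For $\mu=W_0y$ we have $\frac1T\sum_j\int\sigma_j^2=|y|^2$, and therefore $\sum_jh_j^{q'}\asymp(T\tilde H(|y|))^{q'}$. It follows that $F(\varrho W_0y)/\eta_0=\Psi(y)-e\cdot y$, where $|e|=1$ and
$$C^{-1}\min(|y|,|y|^2)^{q'}\le\Psi(y)\le C\max(|y|,|y|^2)^{q'}.$$
Since $q'>1$, the function $\Psi(y)-e\cdot y$ is at most $\frac12$ on a fixed small ball, exceeds $1$ outside a fixed large ball, and has its minimum in $[-C,-1/C]$. □

From now on,
$$\rho=2r^{3/2},\qquad R_0=\rho+5.$$
We compare closed convex sets by the metric
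$$\Delta(Q,Q')=\sup_w\frac{|\operatorname{dist}(w,Q)-\operatorname{dist}(w,Q')|}{1+|w|^2}.$$
Suppose that $Q,Q'$ meet a fixed ball and that the affine maps $P,P^{-1}$ are bounded. The nearest points to $w$ in these sets have norm at most $C(1+|w|)$. Consequently

$$\Delta(PQ,PQ')\le C\Delta(Q,Q'),\qquad\Delta(PQ,Q)\le C|P-I|. \tag{4.2}$$

**Lemma 4.1.**

(a) *There is an $R_0$-round frame of every scale.*

(b) *If $g,g'$ are $R_0$-round and the ratio of their scales lies in $[\frac12,2]$, then $|g^{-1}g'|\le C$.*

(c) *There is $\alpha_0>0$ such that $g'$ is $2R_0$-round whenever $g$ is $R_0$-round and $\Delta(Q_g,Q_{g'})\le\alpha_0$.*

*Proof.* (a) John's theorem and the Cholesky factorization give
$$\mu+W\mathbb B_1\subset\{F\le F^*+\eta/2\}\subset\mu+W\mathbb B_r.$$
Taking midpoints with a minimizer shows that $\{F\le F^*+\eta\}\subset\mu+W\mathbb B_{3r}$. With $\zeta=F^*+\eta$ the frame is $(3r+1)$-round, and $3r+1\le R_0$.

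(b) Let $w\in Q_g$ have last coordinate at most $a\ge0$. Combining it with $(0,-1/R_0)\in Q_g$ gives

$$\frac{w-(0,a)}{1+aR_0}\in Q_g\cap\{z\le0\},\qquad\text{so that}\qquad|w|\le R_0(1+aR_0)+a. \tag{4.3}$$

By (4.1), $g^{-1}g'(\mathbb B_{1/R_0})\subset Q_g\cap\{z\le2(R_0+1)\}$. This set is bounded by (4.3).

(c) If $\mathbb B_{1/(2R_0)}\not\subset Q_{g'}$, separation gives a point of $\mathbb B_{1/R_0}$ at distance at least $1/(2R_0)$ from $Q_{g'}$. This is impossible for small $\alpha_0$. If the outer inclusion fails, then $Q_{g'}\cap\{z\le0\}$ contains a point of norm exactly $2R_0$. That point is within $C\alpha_0$ of $Q_g$, which contradicts (4.3) with $a=C\alpha_0$. □

The next lemma is the source of uniformity. The exceptional scales move with the data, but their number is bounded.

**Lemma 4.2.** *Let $f(\eta,\theta,w)$ be definable and bounded. Assume that $f$ either does not depend on $w$, or is Lipschitz in $w$ and tends to zero as $|w|\to\infty$, both uniformly in $(\eta,\theta)$. Then there are $N,C,\kappa>0$, depending only on $f$, and for each $\theta$ a nonempty set $\Sigma\subset\mathbb R$ of at most $N$ points, such that with $D=\operatorname{dist}(s,\Sigma)$,*
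$$\sup_w|f(2^{-s'},\theta,w)-f(2^{-s},\theta,w)|\le C2^{-\kappa D}\qquad\text{for }|s'-s|\le D/2.$$

*Proof.* The function
$$\omega(\eta,\theta)=\sup\{|f(\eta',\theta,w)-f(\eta,\theta,w)|:\ \eta/2\le\eta'\le2\eta,\ w\text{ arbitrary}\}$$
is bounded and definable. Take its division points from (D2), add $\eta=1$, and let $\Sigma$ be their image under $-\log_2$. Let $\psi(x)$ be the supremum of $\omega(\eta,\theta)$ over all $(\eta,\theta)$ for which $(\eta/x,\eta x)$ contains no division point. Then $\psi$ is definable.

Fix $\alpha>0$. There is a finite set of points $w_i$, independent of $\theta$, with
$$\omega(2^{-s},\theta)\le\alpha+\sum_i\operatorname*{osc}_{|s'-s|\le1}f(2^{-s'},\theta,w_i).$$
By (D2), the functions $f(\cdot,\theta,w_i)$ have uniformly bounded variation. Hence
$$\int_{\mathbb R}(\omega(2^{-s},\theta)-\alpha)_+\,ds\le C(\alpha).$$
By monotonicity, $\omega$ is at least $\omega(2^{-s},\theta)$ on one of the two intervals of length $D$ adjacent to $s$. Thus $\psi(x)\le\alpha+C(\alpha)/\log_2x$, and $\psi(x)\to0$.

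Now (D3) gives $\omega(2^{-s},\theta)\le C2^{-\kappa D}$. To conclude, join $s$ to $s'$ by at most $1+D/2$ steps of length at most one, and decrease $\kappa$. □

**Proposition 4.2.** *There are $N,C,\kappa>0$ and, for each $\theta$, a set $\Sigma$ of at most $N$ real numbers with the following property. If $g$ is $R_0$-round with scale $2^{-s}$ and $D=\operatorname{dist}(s,\Sigma)\ge1/\kappa$, then some $X\in\mathcal X$ with $|X|\le C$ satisfies*

$$\Delta\big(\exp(-\tau X)Q_g,\ Q_g\big)\le C2^{-\kappa D}\qquad\text{for }|\tau|\le\kappa D. \tag{4.4}$$

*Proof.* By Lemma 3.1, Lemma 4.1(a) and (D1), we can select $R_0$-round frames of scale $\eta$ definably in $(\eta,\theta)$. Write $\bar g(s)$ for the frame of scale $2^{-s}$. Let $\Xi=\bar g^{-1}\,d\bar g/ds$, with $\Xi=0$ where the derivative does not exist. Since $d/ds=-(\ln2)\,\eta\,d/d\eta$, the matrix $\Xi$ is definable in $(\eta,\theta)$. Include in $\Sigma$ the values of $s$ at the division points of all entries of $\bar g$ and $\Xi$. Then $\Xi(s)\in\mathcal X$ for $s\notin\Sigma$.

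We first bound $\Xi(s)$ when $D>1$. By Lemma 4.1(b), the matrices $\bar g(s)^{-1}\bar g(s+\tau)$, $|\tau|\le1$, and their inverses are bounded. By (D2), with $2^{-s}$ as an additional parameter, they have uniformly bounded variation in $\tau$. Hence $\int_{s-1}^{s+1}|\Xi|\le C$. The entries of $\Xi$ are monotone on this interval, so $|\Xi(s)|\le C_1$.

Apply Lemma 4.2 to the entries of $\Xi$, truncated at $\pm C_1$, and to $\operatorname{dist}(w,Q_{\bar g})/(1+|w|^2)$. Enlarge $\Sigma$ accordingly. For $D>2$ and $|\tau|\le D/2$ we obtain

$$|\Xi(s+\tau)-\Xi(s)|+\Delta(Q_{\bar g(s+\tau)},Q_{\bar g(s)})\le C2^{-\kappa_0D}. \tag{4.5}$$

The matrix $P(\tau)=\exp(-\tau\Xi(s))\,\bar g(s)^{-1}\bar g(s+\tau)$ satisfies $P(0)=I$ and $P'=P\,\Xi(s+\tau)-\Xi(s)P$. Gronwall's inequality gives
$$|P(\tau)-I|\le Ce^{C|\tau|}2^{-\kappa_0D}.$$
Moreover $\exp(-\tau\Xi(s))Q_{\bar g(s)}=P(\tau)Q_{\bar g(s+\tau)}$. For small $\kappa$, (4.2) and (4.5) now prove (4.4) for $g=\bar g(s)$ and $X=\Xi(s)$.

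A general $g$ equals $\bar g(s)P_0$, where $P_0^{\pm1}$ is bounded by Lemma 4.1(b). Take $X=P_0^{-1}\Xi(s)P_0\in\mathcal X$ and use (4.2) again. □

## 5 Newton-type method

We need three auxiliary procedures. The first certifies and improves a proposed frame. Its description and proof are in the Appendix.

**Lemma 5.1.** *There is a procedure $\operatorname{Round}(g,R)$ that uses at most $C(r,R)$ evaluations and either reports failure or returns an $R_0$-round frame with the same scale as $g$. It does not fail if $g$ is $R$-round.*

The second is the step size rule. Let $L_0=1$, and update $(s_k,L_k)$ by

$$
(s_{k+1},L_{k+1})=\begin{cases}(s_k+L_k,\ 2L_k)&\text{after a success},\\(s_k+1,\ \max(1,L_k/2))&\text{after a failure}.\end{cases} \tag{5.1}
$$

**Lemma 5.2.** *Let $\Sigma$ have at most $N$ points and let $0<\kappa\le1$. Suppose that every step $k\ge k_0$ with $L_k\le\kappa\operatorname{dist}(s_k,\Sigma)$ is a success. Then $s_k-s_0\ge2^{k/K}-1$ for all $k$, where $K=K(N,\kappa,k_0)$.*

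*Proof.* Add $s_{k_0}$ to $\Sigma$. Put $D(s)=\operatorname{dist}(s,\Sigma)$ and $a_k=L_k/(1+D(s_k))$, so that $a_{k_0}\ge1$. Let $k\ge k_0$. After a success,
$$a_{k+1}\ge\frac{2a_k}{1+a_k}\ge\min(a_k,1).$$
After a failure, $1+D(s_{k+1})\le2+L_k/\kappa\le3L_k/\kappa$, so $a_{k+1}\ge\kappa/6$. Hence $a_k\ge\kappa/6$ for all $k\ge k_0$.

Each step of index at least $k_0$ that advances by its full length $L$ therefore contributes at least $\ln(1+\kappa/6)$ to
$$\int_{s_0}^{s_k}\frac{ds}{1+D(s)}\le2(N+1)\ln(1+s_k-s_0).$$
Every step that does not advance by its full length halves $L$, so there are no more of these than there are successes. Thus $k\le2k_0+C\ln(1+s_k-s_0)$. Since $s_k-s_0\ge1$ for $k\ge1$, the claim follows. □

The third procedure is a line search. Let $g$ be $R_0$-round, and let $e=(e_y,e_z)$ be a unit vector with $e_z\le0$. The convex function
$$\phi(\lambda)=F(\mu+\lambda We_y)-\zeta-\lambda\eta e_z$$
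is negative at $0$ and has a unique positive zero $\lambda_e\le R_0$.

**Lemma 5.3.** *For $0<\alpha\le1$, a number $\lambda\in[\lambda_e,\lambda_e+\alpha]$ can be found with at most $C\log(2+\log\alpha^{-1})$ evaluations.*

*Proof.* We keep an interval $[b-l,b]$ containing $\lambda_e$, with $l=2^{-s}$, starting from $[0,R_0]$. One evaluation decides on which side of $\lambda_e$ a given number lies. Compute
$$N_i=\frac{\phi(b+il)}{\phi'(b+il)}\quad(i=1,2),\qquad\hat\lambda=b+l-\frac{lN_1}{N_2-N_1}.$$
The step is a success if $\hat\lambda$ is defined and the interval of length $2^{-L}l$ centered at $\hat\lambda$ contains $\lambda_e$. We then adopt this interval. Otherwise we bisect the old one. We update $L$ by (5.1).

It suffices to verify the hypothesis of Lemma 5.2. Put
$$\psi(\eta)=\phi(\lambda_e+\eta),\qquad\pi(\eta)=\frac{\psi(\eta)}{\eta\psi'(\eta)}\in(0,1].$$
These functions are definable, with $(\theta,g,e)$ as parameter. Apply (D4) to $\psi$. If $[\eta,2\eta]$ lies in one of the resulting sets and the corresponding $|\eta_0|$ is not in $[\eta/2,4\eta]$, then $\psi(2\eta)\le C\psi(\eta)$. By convexity, $\pi(\eta)\ge1/C$ in that case.

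Combine this with Lemma 4.2 for $\pi$. We obtain a set $\Sigma$ of bounded cardinality such that, if $D=\operatorname{dist}(s,\Sigma)$ exceeds a constant, the numbers $\eta_i=b+il-\lambda_e\in[l,3l]$ satisfy
$$\pi(\eta_2)=(1+\vartheta)\pi(\eta_1),\qquad|\vartheta|\le C2^{-\kappa D}.$$
Since $N_i=\eta_i\pi(\eta_i)$,
$$|\hat\lambda-\lambda_e|=\eta_1\Big|1-\frac l{l+\eta_2\vartheta}\Big|\le Cl\,2^{-\kappa D}.$$
The step therefore succeeds if $1\le L\le\kappa_1D$, for a small constant $\kappa_1$. □

Given such a $\lambda$, put $w_e=\lambda e$, and let $\xi_e$ be the unit vector in the direction $(W^T\nabla F(\mu+\lambda We_y),-\eta)$. We call $(w_e,\xi_e)$ a *sample of tolerance $\alpha$*. By convexity,

$$\operatorname{dist}(w_e,Q_g)\le\alpha,\qquad\xi_e\cdot(w-w_e)\le0\quad\text{for all }w\in Q_g. \tag{5.2}$$

For each integer $\nu\ge1$, fix a finite $1/\nu$-net $Y_\nu$ of the hemisphere $\{|e|=1,\ e_z\le0\}$. We seek a vector field that is tangent to the boundary of $Q_g$, by solving

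$$\min_{X\in\mathcal X}\ \sum_{e\in Y_\nu}\big(\xi_e\cdot X(w_e)\big)^2. \tag{5.3}$$

This is a linear least squares problem with $(r+1)(r+2)/2$ unknowns. Differences of elements of $\mathcal X$ form the space $\mathcal Z$ of fields $Z(y,z)=(\Lambda y+a,a_0)$ with $\Lambda$ lower triangular. The following result takes the place of a controllability assumption. It is proved in the Appendix.

**Theorem 5.1.** *(Uniform well-posedness) There is $\nu_0$, depending only on $r$, such that for every $\nu\ge\nu_0$, every $R_0$-round frame and all samples of tolerance at most $1/\nu$,*

$$\sum_{e\in Y_\nu}\big(\xi_e\cdot Z(w_e)\big)^2\ge\nu^{-2}|Z|^2\qquad\text{for all }Z\in\mathcal Z. \tag{5.4}$$

**Algorithm**

Call $\operatorname{Round}(g_{\rm in},R)$ for $R=2,4,8,\dots$ until it returns a frame $g_0$. Set $L_0=1$. For $k=0,1,\dots$:

1. For $\nu=1,2,\dots$, compute samples for $g_k$ and $e\in Y_\nu$ of tolerance $\min(1/\nu,2^{-kL_k})$, until (5.4) holds.
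2. Let $X_k$ solve (5.3).
3. Call $\operatorname{Round}(g_k\exp(L_kX_k),2R_0)$. If it succeeds, let $g_{k+1}$ be its output and set $L_{k+1}=2L_k$.
4. Otherwise let $g_{k+1}=\operatorname{Round}(g',2R_0)$, where $g'(y,z)=g_k(y,z/2)$, and set $L_{k+1}=\max(1,L_k/2)$.

Let $\mu^k$ be the base point of $g_k$, and define $(x^k,p^k,v^k,\gamma^k)$ from it by (3.2). The algorithm does not use $M$, the sets $\Sigma$, or any of the non-explicit constants.

**Theorem 5.2.** *(Global and uniform superlinear convergence) Let $q>1$. There is $K=K(n,m,q,M)$ such that for every $\varepsilon\ge0$ and all data satisfying (2.1) with $c\ne0$, the algorithm is well defined and*

$$
\frac{F(\mu^k)-F^*}{|F^*|}+\frac{|\gamma^k-\gamma^*|+T^{-1/2}|v^k-v^*|_{L^2}}{|\gamma^*|}\le K\,2^{-2^{k/K}},\qquad k\ge0. \tag{5.5}
$$

*The initialization uses at most $K$ evaluations, and iteration $k$ at most $K(k+1)$. Relative accuracy $\delta$ is thus reached after $O(\log\log\delta^{-1})$ iterations and $O((\log\log\delta^{-1})^2)$ evaluations, uniformly in the data.*

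*For fixed data, $|x^k-x^*|_{W^{1,2}}$ and the $W^{1,2}$ distance from $p^k$ to the set of optimal adjoint states satisfy a bound of the same form, with a data-dependent constant.*

*Proof.* By Proposition 4.1 and Lemma 5.1, the initialization ends after a bounded number of evaluations. Step 1 ends with $\nu\le\nu_0$ by Theorem 5.1. The frame $g'$ in step 4 is $2R_0$-round, so that call cannot fail. Hence every $g_k$ is defined and $R_0$-round. If its scale is $2^{-s_k}$, then $(s_k,L_k)$ obeys (5.1).

We verify the hypothesis of Lemma 5.2 with the set $\Sigma$ of Proposition 4.2. Write $g=g_k$, $L=L_k$ and $D=\operatorname{dist}(s_k,\Sigma)$. Suppose that $L\le\kappa_1D$, where $\kappa_1\le\kappa$ is chosen below. Then $D\ge1/\kappa$, so there is a field $X$ satisfying (4.4). Put
$$\alpha=\max(2^{-\kappa D},2^{-kL})\le1.$$

By (4.4) and (5.2), the point $\exp(\tau X)w_e$ is within $C\alpha$ of $Q_g$ for $|\tau|\le1$. The second relation in (5.2) and Taylor's formula give
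$$\tau\,\xi_e\cdot X(w_e)\le C(\alpha+\tau^2).$$
Taking $\tau=\pm\sqrt\alpha$, we find $|\xi_e\cdot X(w_e)|\le C\sqrt\alpha$. The residual of $X_k$ in (5.3) is no larger than that of $X$. Hence (5.4) and $\nu\le\nu_0$ imply
$$|X_k-X|\le C\sqrt\alpha.$$

It follows that $P=\exp(-LX_k)\exp(LX)$ satisfies
$$|P-I|\le Ce^{CL}\sqrt\alpha\le Ce^{CL}\big(2^{-\kappa L/(2\kappa_1)}+2^{-kL/2}\big).$$
Since $L\ge1$, the right side is as small as we wish if $\kappa_1$ is small and $k\ge k_0$ with $k_0$ large. Both choices are independent of the data. For $\hat g=g\exp(LX_k)$ we have $Q_{\hat g}=P\exp(-LX)Q_g$. By (4.2) and (4.4), we can therefore arrange that
$$\Delta(Q_{\hat g},Q_g)\le C|P-I|+C2^{-\kappa/\kappa_1}\le\alpha_0.$$
By Lemma 4.1(c), $\hat g$ is $2R_0$-round, and step 3 succeeds.

Lemma 5.2, (4.1) and Proposition 4.1 now give
$$F(\mu^k)-F^*\le C|F^*|\,2^{-2^{k/K}}.$$
Propositions 3.1 and 3.2 bound the second term of (5.5) by $C2^{-\beta2^{k/K}}\le C'2^{-2^{k/(2K)}}$. Enlarging $K$ proves (5.5). The evaluation count follows from Lemmas 5.1 and 5.3, because $L_k\le2^k$.

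Finally, fix the data. The state depends Lipschitz continuously on $v\in L^2$, and $p$ depends linearly on $\mu$. The definable function
$$\psi(\lambda)=\max\{\operatorname{dist}(\mu,\operatorname{argmin}F):F(\mu)\le F^*+1/\lambda\}$$
tends to zero as $\lambda\to\infty$, by coercivity. By (D3) it decays like a power, which gives the last assertion. □

**Remark 5.1.** Suppose that $F$ is a strictly convex quadratic and the samples are exact. Let $(y^*,z^*)$ be the lowest point of $Q_g$. The solution of (5.3) is then $X=-(\ln2)\big(\frac12(y-y^*),z-z^*\big)$. Passing to $g\exp(LX)$ moves the base point by $1-2^{-L/2}$ times the Newton step. In general, $\Lambda$ allows different orders of growth in different directions.

## 6 Comparison with the semi-smooth Newton method

After elimination of the linear equations, and with the correction of Remark 3.1, the method of [IK] is Newton's method for
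$$
\Phi(\gamma,\mu)=\Big(\sum_j\gamma_ja_j(\mu)-c,\ \big(\gamma_j^{q-1}-h_j(\mu)\big)_j\Big),\qquad a_j(\mu)=\int_0^T\varphi_j\operatorname{sgn}_\varepsilon(\sigma_j)\,dt.
$$
Here $\operatorname{sgn}_\varepsilon'$ is taken to be $1/\varepsilon$ on $(-\varepsilon,\varepsilon)$ and $0$ elsewhere. We first quantify its local convergence by the usual argument for Hölder remainders, cf. [Ke].

**Proposition 6.1.** *Let $\varepsilon>0$, $q>1$, and let $(\gamma^*,\mu^*)$ be a zero of $\Phi$ with all $\gamma_j^*>0$. Assume that*
$$S=\sum_j\Big(\frac{\gamma_j^*}\varepsilon\int_{\{|\sigma_j^*|<\varepsilon\}}\varphi_j\varphi_j^Tdt+\frac{a_j(\mu^*)a_j(\mu^*)^T}{(q-1)(\gamma_j^*)^{q-2}}\Big)$$
*is positive definite. Let $\ell\ge1$ bound the multiplicities of the isolated zeros of $\sigma_j^*\pm\varepsilon$ in $[0,T]$. Then the iteration converges locally with Q-order at least $1+1/\ell$, with data-dependent constants.*

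The controllability condition of [IK] implies the hypothesis on $S$.

*Proof.* Compact subsets of $\{|\sigma_j^*|<\varepsilon\}$ remain unsaturated near $\mu^*$. Hence the Schur complement obtained by eliminating $\gamma$ is at least $S-o(1)$, and the Newton matrices have bounded inverses. For $|b|<\varepsilon$, the remainder

$$\operatorname{sgn}_\varepsilon(s+b)-\operatorname{sgn}_\varepsilon(s)-\operatorname{sgn}_\varepsilon'(s+b)\,b \tag{6.1}$$

has modulus at most $|b|/\varepsilon$, and it vanishes unless $0<\big||s|-\varepsilon\big|\le|b|$. If $e$ is the current error, this condition holds for $s=\sigma_j^*(t)$ on a set of measure $O(|e|^{1/\ell})$. All other remainders are $O(|e|^2)$. The next error is therefore $O(|e|^{1+1/\ell})$. □

**Example 6.1.** This order is exact for every odd $\ell\ge3$, even under the hypotheses of [IK]. Take $m=1$, $q=2$, $T=1$, $0<\varepsilon<2$, and $\varphi=(1,\tau,\dots,\tau^\ell)$ with $\tau=t-\frac12$. A chain of integrators with invertible $G$ realizes this $\varphi$. Let $\sigma^*=\varepsilon(1+\tau^\ell)$, and define $\gamma^*$ and $c$ by $\Phi=0$.

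Let $y$ be the error in $\mu_1$, and suppose that $|e|\le C_0|y|$. The remainder (6.1) equals $|\tau|^\ell$ on a set which, up to measure $o(|y|^{1/\ell})$, is the interval between $0$ and $-(y/\varepsilon)^{1/\ell}$. Elsewhere it vanishes. The next error is thus $-|y|^{1+1/\ell}(\bar e+o(1))$, where the $\mu$-part of $\bar e$ is a positive multiple of $S^{-1}(1,0,\dots,0)^T$. Its first coordinate is nonzero. For large $C_0$, the condition $|e|\le C_0|y|$ is therefore preserved, and the order is exactly $1+1/\ell$.

**Example 6.2.** The local convergence is not uniform in $\varepsilon$. Take $m=1$, $q=2$, $T=2$, $\varphi=((t-1)^3,1)$ and $c=(\frac14,0)$. For $\varepsilon=0$ the solution is $(\gamma^*,\mu^*)=(\frac12,1,0)$. Near it, with $\vartheta=(\mu_2/\mu_1)^{1/3}$,
$$\Phi=\Big(\tfrac12\gamma(1-\vartheta^4)-\tfrac14,\ \ 2\gamma\vartheta,\ \ \gamma-\tfrac12\mu_1(1+3\vartheta^4)\Big).$$
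A Newton step maps $(\frac12,1,\vartheta^3)$ to $(\frac12,1,-2\vartheta^3)+O(\vartheta^4)$, so it nearly doubles the error.

For fixed small $\vartheta\neq0$, the switching function at the starting point has a simple zero. Hence the regularized Newton steps converge to this step as $\varepsilon\to0$, and the regularized solutions converge to $(\gamma^*,\mu^*)$. There is consequently no radius, independent of $\varepsilon$, within which the semi-smooth Newton step reduces the error. Theorem 5.2 covers this family with a single constant.

## 7 Appendix

*Proof of Theorem 5.1.* We use only (5.2), convexity and the two inclusions that define roundness, so $\nu_0$ will depend only on $r$.

Suppose that (5.4) fails along a sequence $\nu\to\infty$, for sets $Q_\nu$ and fields $Z_\nu$ with $|Z_\nu|=1$. On a subsequence, $Z_\nu\to Z=(\Lambda y+a,a_0)\neq0$, and the distance functions of $Q_\nu$ converge locally uniformly to that of a closed convex set $Q$. We have $\mathbb B_{1/R_0}\subset Q$ and $Q\cap\{z<0\}\subset\mathbb B_{R_0}$.

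Let $w\in\partial Q\cap\{z<0\}$, and choose $e_\nu\in Y_\nu$ converging to $w/|w|$. On a further subsequence, the corresponding samples converge to some $(w',\xi)$. By (5.2), $w'$ is a boundary point of $Q$ with outer normal $\xi$. It lies on the ray through $w$, so $w'=w$. The failure of (5.4) gives $\xi\cdot Z(w)=0$. The normal of a convex set is unique almost everywhere on its boundary. Thus $Z$ is tangent almost everywhere on $\partial Q\cap\{z<0\}$.

For $\chi\in C_c^\infty(-\infty,0)$ and a polynomial $\pi(y)$, the divergence theorem applied to $\chi\pi Z$ yields

$$\int_Q\Big[\chi\,\nabla\pi\cdot(\Lambda y+a)+(\chi\operatorname{tr}\Lambda+a_0\chi')\,\pi\Big]dy\,dz=0. \tag{7.1}$$

Let $V(z)$ be the volume of the slice of $Q$ at height $z$. With $\pi=1$, (7.1) says that $a_0V'=(\operatorname{tr}\Lambda)V$ in the sense of distributions on $(-\infty,0)$. But $V$ vanishes for $z<-R_0$ and is positive near $0$. This forces $a_0=0$, and then $\operatorname{tr}\Lambda=0$.

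Choose $\chi\ge0$ with $\int_Q\chi=1$. Under the resulting probability measure on $Q$, the variable $y$ has a mean $\bar y$ and a positive definite covariance $\Gamma$. Linear polynomials in (7.1) give $\Lambda\bar y+a=0$, and quadratic ones then give
$$\Lambda\Gamma+\Gamma\Lambda^T=0.$$
Write $\Gamma=UU^T$ with $U$ lower triangular. Then $U^{-1}\Lambda U$ is both skew-symmetric and lower triangular, so it is zero. Hence $\Lambda=0$ and $a=0$, which contradicts $Z\neq0$. □

*Proof of Lemma 5.1.* We use the shallow cut lemma [GLS, Section 3.3]. It states that if the boundary of a half-space meets $o+V\mathbb B_{1/(2r)}$, then the intersection of the half-space with $E=o+V\mathbb B_1$ lies in an explicitly computable ellipsoid of volume at most $\vartheta_r\operatorname{vol}E$, where $\vartheta_r<1$. For $r=1$ this is immediate.

Put $f(y)=(F(\mu+Wy)-\zeta)/\eta$ and $\Omega=\mathbb B_{5\rho R^2}$. Start with $E=\Omega$. Let $a$ be the least value of $f$ found so far in $\Omega$, initially $f(0)$. At each stage, inspect the points $o$ and $o\pm Ve_i/(2r)$, $i=1,\dots,r$, where the $e_i$ are the coordinate vectors.

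- If one of them, $y$, lies outside $\Omega$, cut $E$ by $\{y':y\cdot(y'-y)\le0\}$.
- Otherwise evaluate $f$ at all of them and update $a$. If $f(y)>a+1$ for one of them, cut $E$ by $\{y':\nabla f(y)\cdot(y'-y)\le0\}$.
- If neither cut applies, stop.

Report failure as soon as $\operatorname{vol}E<\operatorname{vol}\mathbb B_{R^{-2}}$, or if $|o|+|V|\ge5\rho R^2$ on stopping. The number of stages is bounded in terms of $r$ and $R$. At all times,
$$\Omega\cap\{f\le a+1\}\subset E.$$
On stopping, $f\le a+1$ on the convex hull of the inspected points, which contains $o+V\mathbb B_{1/\rho}$.

Suppose that no failure is reported. Then $E$ lies in the interior of $\Omega$, so the whole convex set $\{f\le a+1\}$ lies in $E$. Return the frame with
$$\mu'=\mu+Wo,\qquad W'W'^T=WV(WV)^T,\qquad\zeta'=\zeta+(a+2)\eta,\qquad\eta'=\eta.$$
Its normalized function $\tilde f(y)=(F(\mu'+W'y)-\zeta')/\eta$ satisfies
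$$\mathbb B_{1/\rho}\subset\{\tilde f\le-1\}\subset\mathbb B_1,\qquad\tilde f(0)\ge-2,$$
and it takes the value $-2$ at some point of $\mathbb B_1$. Taking midpoints with that point shows that $\{\tilde f\le0\}\subset\mathbb B_3$. For a minimizer $y^*\in\mathbb B_1$, convexity gives
$$-2\le\tilde f(0)\le\frac{\tilde f(y^*)+\rho\tilde f(-y^*/\rho)}{1+\rho}\le\frac{\tilde f(y^*)-\rho}{1+\rho}.$$
Thus $\min\tilde f\ge-\rho-2$, and the new frame is $(\rho+5)$-round.

Finally, let $g$ be $R$-round. Then $f(0)\le-1/R$, $\min f\ge-R$, and $\mathbb B_{1/R}\subset\{f\le0\}\subset\mathbb B_R$. If $f(y)\le1$, then $f(y/(R+1))\le0$. Hence $\{f\le1\}\subset\mathbb B_{2R^2}\subset\Omega$.

Contracting $\mathbb B_{1/R}$ toward a minimizer by the factor $1/R$ produces a ball of radius $R^{-2}$ in $\{f\le\min f+1\}$. This ball stays in $E$, so the volume test is never violated. On stopping we have $a<0$, and therefore $o+V\mathbb B_{1/\rho}\subset\mathbb B_{2R^2}$. It follows that $|o|+|V|\le2R^2+2\rho R^2<5\rho R^2$, and no failure is reported. □

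## References

[A] J. Abbott: Quadratic interval refinement for real roots, ACM Commun. Comput. Algebra 48 (2014), 3–12.

[BDL] J. Bolte, A. Daniilidis and A. Lewis: Tame functions are semismooth, Math. Program. 117 (2009), 5–19.

[C] L. A. Caffarelli: Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation, Ann. of Math. 131 (1990), 135–150.

[CD] V. Charisopoulos and D. Davis: A superlinearly convergent subgradient method for sharp semismooth problems, Math. Oper. Res. 49 (2024).

[CIK] C. Clason, K. Ito and K. Kunisch: A minimum effort optimal control problem for elliptic PDEs, ESAIM: M2AN 46 (2012), 911–927.

[DFL] C. Ding, F. Feng and X. Li: Semismooth Newton methods for degenerate polyhedral projection, arXiv:2607.12551, 2026.

[DM] L. van den Dries and C. Miller: Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.

[DS] L. van den Dries and P. Speissegger: O-minimal preparation theorems, in: Model Theory and Applications, Quad. Mat. 11, 2002, 87–116.

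[GLS] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[IK] K. Ito and K. Kunisch: Minimal effort problems and their treatment by semi-smooth Newton methods, preprint, December 2, 2010; published in SIAM J. Control Optim. 49 (2011). Numbering refers to the preprint.

[JO] D. H. Jacobson and W. Oksman: An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions, J. Math. Anal. Appl. 38 (1972), 535–552.

[JLN] S. J. Jones, D. Liao-McPherson and M. M. Nicotra: A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems, arXiv:2605.06991, 2026.

[Ke] H. B. Keller: Newton's method under mild differentiability conditions, J. Comput. System Sci. 4 (1970), 15–28.

[Ki] R. F. King: A secant method for multiple roots, BIT 17 (1977), 321–328.

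[M] C. Miller: Expansions of the real field with power functions, Ann. Pure Appl. Logic 68 (1994), 79–94.

[N] L. W. Neustadt: Minimum effort control systems, J. SIAM Control 1 (1962), 16–31.

[PSV] J. Preininger, T. Scarinci and V. M. Veliov: Metric regularity properties in bang-bang type linear-quadratic optimal control problems, Set-Valued Var. Anal. 27 (2019), 381–404.

[R] J. Renegar: On the computational complexity of approximating solutions for real algebraic formulae, SIAM J. Comput. 21 (1992), 1008–1025.

[W] D. Wachsmuth: A globalized inexact semismooth Newton method for strongly convex optimal control problems, J. Nonsmooth Anal. Optim. 6 (2026), 15574.

[WW] D. Wachsmuth and G. Wachsmuth: Continuous differentiability of the signum function and Newton's method for bang-bang control, arXiv:2509.24829, 2025.
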